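\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\title[Seidel $p$-energies and a question of Rizzolo]{The threshold for Haemers' inequality for Seidel $p$-energies and a question of Rizzolo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\lambda_1,\dots,\lambda_n$ be the Seidel eigenvalues of a graph on $n$ vertices and let $0<p<2$. We prove that $\sum_i|\lambda_i|^p$ is at least $(n-1)^p+n-1$, its value for the complete graph, whenever $p\geq 1$ or $n^p\geq 1000$. This answers a question of Rizzolo for each fixed $p$ and all large $n$. We also find where the inequality breaks down. For large $n$, the number $1000$ can be replaced by any constant greater than $(\sqrt5-1)^6=3.566\ldots$, and by no constant less than this. For orders $n\not\equiv1\pmod 4$ the corresponding constant is $2.978\ldots$.
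\end{abstract}

\maketitle

Let $G$ be a simple graph on $n$ vertices with adjacency matrix $A$. Its Seidel matrix is $S=J-I-2A$, where $J$ is the all ones matrix. We write $\sigma_1\geq\cdots\geq\sigma_n$ for the absolute values of the eigenvalues of $S$. For $p>0$ the Seidel $p$-energy of $G$ is
\[ \E_p(G)=\sum_{i=1}^n\sigma_i^p .\]
Complementation negates $S$, and Seidel switching conjugates $S$ by a diagonal sign matrix, so neither changes $\E_p$. Call $G$ \emph{trivial} if it can be obtained from the complete graph $K_n$ by these operations. We are interested in the inequality
\begin{equation}\label{eq main}
\E_p(G)\geq \E_p(K_n)=(n-1)^p+n-1,\qquad 0<p<2.
\end{equation}

The case $p=1$ was conjectured by Haemers \cite{Haemers}. It was proved by Akbari, Einollahzadeh, Karkhaneei and Nematollahi \cite{Ak}, with strict inequality for nontrivial graphs, and a second proof appears in \cite{EN}. Ghorbani \cite{Ghorbani} showed that a graph satisfies \eqref{eq main} for all $p\in(0,2)$ exactly when $|\det S|\geq n-1$. Rizzolo \cite{Rizzolo} showed that almost all graphs meet this condition. Some graphs do not: the pentagon has $\E_{1/2}=4\cdot5^{1/4}<6=\E_{1/2}(K_5)$. For general $p\in(0,2)$, the best earlier bound for all graphs that we know of is
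\[ \E_p(G)>(n-1)^p+n-2, \]
also from \cite{Ak}, and Rizzolo \cite{Rizzolo} asked for the sharp lower bound. The opposite extremal problem, whose extremizers come from conference matrices when these exist, is treated by Guterman and Saha \cite{GS}.

Our first result answers Rizzolo's question for each $p$ once $n$ exceeds an explicit bound.

\begin{theorem}\label{thm explicit}
Let $0<p<2$, and suppose that $p\geq1$ or $n^p\geq1000$. Then \eqref{eq main} holds for every graph $G$ on $n$ vertices, with equality only if $G$ is trivial.
\end{theorem}

The range $p\geq1$ follows from the theorem of \cite{Ak} by a count of sign changes (Lemma \ref{lem critical}). The same count shows that each $n\geq4$ has a \emph{critical exponent} $p_n\in[0,1)$: for $p_n<p<2$ the trivial graphs are the only minimizers of $\E_p$, and for $0<p<p_n$ they are not minimizers. Our main result shows that $p_n$ has order $1/\log n$ and gives the best possible constant in the upper bound. For $\chi\in\{0,1\}$ put
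\[ q_\chi(y)=y^2+2y-4+\chi y^{-10}. \]
This convex function has one root $y_\chi$ in $(1,\infty)$, and it is negative on $(1,y_\chi)$. The roots are $y_0=\sqrt5-1$ and $y_1=1.1995\ldots$.

\begin{theorem}\label{thm threshold}
We have $n^{p_n}>3/2$ for all large $n$, and
\[ \limsup_{\substack{n\to\infty\\ n\equiv r\ (\mathrm{mod}\ 4)}} n^{p_n}=
\begin{cases} y_0^6=(\sqrt5-1)^6=3.566\ldots & \text{if } r=1,\\
y_1^6=2.978\ldots & \text{if } r=0,2,3.\end{cases}\]
\end{theorem}

We also obtain the asymptotically sharp lower bound just below these thresholds.

\begin{theorem}\label{thm below}
Fix a residue $r$ modulo $4$. Let $\chi=0$ if $r=1$ and $\chi=1$ otherwise. There is $\delta>0$ such that, if $y\in(y_\chi-\delta,y_\chi)$ is fixed and $p$ is defined by $n^p=y^6$, then
\[ \liminf_{\substack{n\to\infty\\ n\equiv r\ (\mathrm{mod}\ 4)}}\Big(\min_{G}\E_p(G)-\E_p(K_n)\Big)=q_\chi(y)<0, \]
where the minimum is over all graphs on $n$ vertices.
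\end{theorem}

The constants are attained by a clique and a star that overlap, each on about $n^{1/3}$ vertices, together with isolated vertices. When the sizes solve a certain Diophantine equation, the $\sigma_i$ have orders
\[ n,\ n^{1/3},\ n^{1/6},\ n^{1/6},\ 1,\dots,1,\ \chi n^{-5/3}. \]
Most of the work is to show that no graph does better. We prove that a graph competing with $K_n$ has only $n^{o(1)}$ classes of twins, and that its determinant must be small. A small determinant forces a linear relation among large classes, one of which is a clique, and this relation produces the three intermediate eigenvalues.

We begin with some identities. Norms are Euclidean or operator norms unless indicated otherwise. We write $Y[U,U']$ for a submatrix of $Y$ and $Y[U]=Y[U,U]$. Set
\[ M=I+2A=J-S,\qquad \Delta=\sigma_1\cdots\sigma_{n-1}=\|\adj S\|. \]
The determinant of $M$ is odd. Hence $S$ has rank at least $n-1$, its adjugate is a nonzero integer matrix, and $\Delta\geq1$. With $v=M^{-1}\one$ and $\rho=1-\one^TM^{-1}\one$, the formulas for a rank one update give
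\begin{equation}\label{eq adj}
\det(-S)=\rho\det M,\qquad \adj(-S)=(\det M)(\rho M^{-1}+vv^T).
\end{equation}
Since $M^2\equiv I$ and $\one^TM\one\equiv n$ modulo $4$, we have $\det(-S)\equiv(1-n)\det M\pmod 4$. So $S$ can be singular only when $n\equiv1\pmod4$, as was shown in \cite{GKMS}.

Let $\phi(x)=e^x-1-x$. This function is nonnegative and convex, and $\phi(x)\geq x^2/2$ for $x\geq0$. Writing $\theta_i=p\log\sigma_i$, we have
\begin{align}
\E_p(G)&=\sigma_1^p+n-2+p\log\frac{\Delta}{\sigma_1}+\sum_{i=2}^{n-1}\phi(\theta_i)+\sigma_n^p,\label{eq E1}\\
\E_p(G)&=\sigma_1^p+n-1+p\log\frac{|\det S|}{\sigma_1}+\sum_{i=2}^{n}\phi(\theta_i)\qquad\text{if }\det S\neq0.\label{eq E2}
\end{align}
If $G$ has an edge and two isolated vertices, then $S$ has a principal submatrix with eigenvalues $\pm1,\pm\sqrt5$. In that case $\sigma_2\geq\sqrt5$, and so
\begin{equation}\label{eq gain}
\phi(\theta_2)\geq0.32p^2.
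\end{equation}

We also borrow a comparison principle from \cite{Ak}. For $0<p<2$ and $a\geq 0$, the integral $\int_0^\infty\log(1+a^2\xi)\,\xi^{-1-p/2}\,d\xi$ equals $a^p$ times a positive constant. Therefore, for nonnegative $a_i$ and $b_i$,
\begin{equation}\label{eq compare}
\prod_i(1+a_i^2\xi)\geq\prod_i(1+b_i^2\xi)\ \text{ for all }\xi>0\quad\Longrightarrow\quad\sum_ia_i^p\geq\sum_ib_i^p,
\end{equation}
and strict inequality on the left gives strict inequality on the right.

\begin{lemma}\label{lem critical}
For every nontrivial $G$ there is $p(G)\in[0,1)$ such that $\E_p(G)-\E_p(K_n)$ is negative for $0<p<p(G)$ and positive for $p(G)<p<2$.
\end{lemma}

\begin{proof}
For real $p$ let $f(p)=\sum_{\sigma_i>0}\sigma_i^p-(n-1)^p-(n-1)$. We have $\sigma_1<n-1$, since equality would force an eigenvector with entries $\pm1$ and make $G$ trivial. Thus $f(p)\to-\infty$ as $p\to\infty$.

By Descartes' rule for exponential sums \cite[Part V]{PS}, the number of real zeros of $f$, with multiplicity, is at most the number of sign changes in its coefficients ordered by base. There are at most two sign changes if no $\sigma_i$ lies in $(0,1)$, and at most three otherwise. In the latter case $f(0)\leq0$ and $f(p)\to\infty$ as $p\to-\infty$, so some zero is nonpositive. In both cases $f$ has at most two positive zeros.

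Now $f(2)=0$, and $f(1)>0$ by \cite[Theorem 2]{Ak}. The number of zeros in $(1,\infty)$ is odd, so $2$ is the only one. There is at most one zero in $(0,1)$, and it is simple. Let $p(G)$ be this zero, or $0$ if there is none.
\end{proof}

The critical exponent $p_n$ is the maximum of $p(G)$ over the nontrivial graphs on $n$ vertices.

\begin{proof}[Proof of Theorem \ref{thm explicit}]
Let $G$ be nontrivial. By Lemma \ref{lem critical} we may assume that $p<1$ and $n\geq1000^{1/p}$. Put $\mu_0=16^{1/p}$. Since $x^{1/p}\leq xp$ for $0<x\leq1/e$, we have
\[ \mu_0\leq0.016pn,\qquad 48^{1/p}\leq0.048pn. \]
Call an ordered quadruple $(a,b,c,d)$ of distinct vertices \emph{odd} if $S_{ac}S_{ad}S_{bc}S_{bd}=-1$, and let $\mu n(n-1)$ be the number of odd quadruples. Lemmas 4 and 7 of \cite{Ak} give
\[ \prod_i(1+\sigma_i^2\xi)\geq1+n(n-1)\xi(1+\xi)^{n-4}\big((1+\xi)^2+\mu\xi\big),\qquad \xi>0. \]

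Suppose first that $\mu\geq\mu_0$, and let $Q=(1+\xi)^{n-4}((1+\xi)^2+\mu_0\xi)$. From $Q\leq e^{(n-2+\mu_0)\xi}$ we get $1\geq Q\cdot(1-(n-2+\mu_0)\xi)$. Hence
\[ \prod_i(1+\sigma_i^2\xi)\geq Q\cdot\big(1+((n-1)^2+1-\mu_0)\xi\big)>(1+\xi)^{n-4}(1+\mu_0\xi)(1+(n-2)^2\xi). \]
By \eqref{eq compare}, $\E_p(G)>n+(n-2)^p\geq\E_p(K_n)$.

Now suppose that $\mu<\mu_0$. Choose $(a,c)$ so that at most $\mu$ quadruples $(a,b,c,d)$ are odd, and switch so that $a$ is isolated. Then $S_{bd}=S_{bc}$ for all but at most $\mu$ ordered pairs $(b,d)$ of distinct vertices outside $\{a,c\}$. If $S_{bc}\neq S_{dc}$, one of $(b,d)$ and $(d,b)$ is an exception. As $\mu<n-3$, it follows that $S_{bc}$ does not depend on $b$. After complementing and switching at $a$ if necessary, its value is $1$. Then $G$ has at most $\mu_0/2$ edges, and the set $W$ of its nonisolated vertices satisfies $0<|W|\leq\mu_0$. In particular $\sigma_1\geq\one^TS\one/n\geq n-1-0.032p$, so
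\[ \sigma_1^p\geq(n-1)^p-0.032p^2. \]

Let $n_0=n-|W|$ and $X=\one_W^TM^{-1}\one_W$. Then $\rho=1-n_0-X$, and \eqref{eq adj} gives
\[ |W|\,\Delta\geq|\one_W^T(\adj S)\one_W|\geq|\rho X+X^2|=(n_0-1)|X|. \]
If $|X|\geq2\cdot48^{1/p}$, then $\Delta\geq3^{1/p}\sigma_1$, and \eqref{eq E1} yields
\[ \E_p(G)-\E_p(K_n)\geq\log3-1.032>0. \]
Otherwise $|\det S|\geq|\rho|\geq n-1-3\cdot48^{1/p}\geq(1-0.15p)\sigma_1$. Then \eqref{eq E2} and \eqref{eq gain} yield
\[ \E_p(G)-\E_p(K_n)\geq(-0.032-0.18+0.32)p^2>0.\qedhere \]
\end{proof}

To locate the threshold we need to describe graphs by their classes of twins. A \emph{twin partition} of $G$ is a partition of the vertices into classes $C_0,\dots,C_{N-1}$ such that each class is a clique or an independent set, and any two classes are joined by all possible edges or by none. Let $n_i=|C_i|$. A \emph{clique class} is a class that contains an edge.

Define a symmetric $N\times N$ zero-one matrix $B$ by letting $B_{ih}=1$ when some edge joins $C_i$ to $C_h$. Thus $B_{ii}=1$ exactly for the clique classes. Let $\Pi$ be the $n\times N$ matrix with columns $\one_{C_i}$, and let $D$ be the $n\times n$ diagonal matrix with entry $d_i=1-2B_{ii}$ on $C_i$. Then
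\begin{equation}\label{eq twin}
M=D+2\Pi B\Pi^T,\qquad S=\Pi\Sigma\Pi^T-D,\qquad\text{where }\Sigma=J-2B.
\end{equation}
The vectors that are constant on each class form an invariant subspace for $M$ and $S$. On its orthogonal complement $S$ acts as $-D$, so at least $n-N$ of the $\sigma_i$ equal $1$.

We call the partition \emph{normalized} if $C_0$ consists of isolated vertices and the rows of $B$ are distinct. Then row $0$ of $B$ vanishes, any two other rows are linearly independent, and $\sigma_1\geq n_0-1$.

\begin{lemma}\label{lem large}
Consider a normalized twin partition. Let $P$ index $r\geq 1$ linearly independent rows of $B$, where $2r+1\leq n-N$. Then
\[ \sigma_2\cdots\sigma_{2r+1}\geq2^{-2r-1}\,\frac{n_0}{n}\prod_{i\in P}n_i. \]
If $P$ includes a clique class, the same lower bound holds for $\sigma_2\cdots\sigma_{2r}$.
\end{lemma}

\begin{proof}
The dimension of $U=\ker B[P]$ is at most $r$, and at most $r-1$ if $P$ includes a clique class. The columns of $B$ indexed by $P$ are independent. So there is a set $P'$ disjoint from $P$, with $|P'|=\dim U$, such that $B[P',P]$ maps $U$ bijectively onto $\R^{P'}$.

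We claim that $B[P\cup P']$ is invertible. Let $(z,z')$ be in its kernel. Pairing the equation $B[P]z+B[P,P']z'=0$ with the vectors of $U$ gives $z'=0$. Then $z\in U$ and $B[P',P]z=0$, so $z=0$.

Let $F=\{0\}\cup P\cup P'$. Subtracting row $0$ from the other rows shows that $\det\Sigma[F]=\det(-2B[P\cup P'])$, which is a nonzero integer. Let $\tau_1\geq\tau_2\geq\cdots$ be the singular values of $\Pi\Sigma\Pi^T$. Its nonzero singular values are those of the matrix $(\sqrt{n_in_h}\,\Sigma_{ih})$, so $\tau_1\cdots\tau_{|F|}\geq\prod_{i\in F}n_i$. For $i\leq n-N$ we have $\sigma_i\geq1$ and $\tau_i\leq\sigma_i+1\leq2\sigma_i$. The lemma follows because $\sigma_1\leq n$ and $|F|=1+r+\dim U$.
\end{proof}

We can now construct the graphs that beat $K_n$.

\begin{proposition}\label{prop example}
There is an integer polynomial $\nu(\ell)=256\ell^6+O(\ell^5)$, with $\nu(\ell)\equiv1\pmod4$ for large $\ell$, that has the following property. Fix $y>1$, let $\ell\to\infty$ with $n\sim\nu(\ell)$, and define $p$ by $n^p=y^6$. Then there are graphs $G$ on $n$ vertices with
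\[ \E_p(G)-\E_p(K_n)=y^2+2y-4+|n-\nu(\ell)|^p\,y^{-10}+o(1). \]
\end{proposition}

\begin{proof}
Let
\[ a=4\ell^2+3\ell,\qquad b=4\ell^2+\ell,\qquad c=2\ell^2+\ell. \]
Take disjoint sets $C_1,C_2,C_3,C_4$ of sizes $a,b,c,1$. Make $C_1\cup C_2$ a clique, join the vertex of $C_4$ to all of $C_1\cup C_3$, and add a set $C_0$ of isolated vertices to reach order $n$. This is a normalized twin partition. On the vectors that vanish on $C_0$ and are constant on each class, $M$ acts as
\[ Q=\begin{pmatrix}2a-1&2b&0&2\\2a&2b-1&0&0\\0&0&1&2\\2a&0&2c&1\end{pmatrix}. \]
With $\alpha=2a$, $\beta=2b-1$ and $\gamma=4c-1$, we find
\begin{align*}
\det Q&=\gamma(\alpha+\beta)-2\alpha\beta\\
&=(8\ell^2+4\ell-1)(16\ell^2+8\ell-1)-(16\ell^2+12\ell)(8\ell^2+2\ell-1)=1.
\end{align*}
Hence $|\det M|=1$, and the values $v_i$ of $M^{-1}\one$ on the classes are integer polynomials in $\ell$. Solving the system gives
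\[ v_1=\beta\gamma+\gamma-\beta,\quad v_2=\frac{1-\alpha v_1}{\beta},\quad v_3=\frac{1-2\alpha v_1}{\gamma},\quad v_4=\frac{1-v_3}2. \]
The second row of $Q$ gives $av_1+bv_2=(1+v_2)/2=O(\ell^4)$. Therefore
\[ X=av_1+bv_2+cv_3+v_4=-256\ell^6+O(\ell^5). \]
Put $\nu(\ell)=a+b+c+2-X$. By \eqref{eq adj}, $|\det S|=|1-n_0-X|=|n-\nu(\ell)|$. The choice $n=\nu(\ell)$ makes $S$ singular, so $\nu(\ell)\equiv1\pmod4$.

The matrix $S+D$ is the sum of $J$, a rank one matrix of norm $2(a+b)$ from the clique, and a rank two matrix of norm $2\sqrt{a+c}$ from the star. By Weyl's inequalities, $\sigma_2=O(\ell^2)$, $\sigma_3=O(\ell)$ and $\sigma_5\leq1$. Lemma \ref{lem large} with $P=\{1,2\}$ bounds $\sigma_2\sigma_3\sigma_4$ below by a positive multiple of $\ell^4$. So $\sigma_1,\dots,\sigma_4$ are within constant factors of $n,n^{1/3},n^{1/6},n^{1/6}$. Since $N=5$, we get $\sigma_5=\cdots=\sigma_{n-1}=1$. Finally, $\sigma_n=|\det S|/\Delta$ is within a constant factor of $|n-\nu(\ell)|\,n^{-5/3}$. As $p\to0$, constant factors change the $p$th powers by only $o(1)$.
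\end{proof}

We turn to the matching lower bound. From here through Proposition \ref{prop lower} we fix $y>1$, put $\eta=\log y$, and consider a sequence of nontrivial graphs with $n\to\infty$ such that
\begin{equation}\label{eq standing}
p=\frac{6\eta}{\log n},\qquad \E_p(G)\leq\E_p(K_n).
\end{equation}
We write $f\lesssim g$ if $f\leq n^{o(1)}g$ along the sequence. Since $\Delta\geq1$ and
\[ n+y^6\geq\E_p(G)\geq n-1+p\log\Delta+\sum_{i=1}^{n-1}\phi(\theta_i), \]
we have
\begin{equation}\label{eq budget}
\sum_{i=1}^{n-1}\phi(\theta_i)=O(1),\qquad p\log\Delta=O(1).
\end{equation}

The next proof extends the counting of minors in \cite{Ak} to submatrices of any rank modulo $2$. The connection between this rank, known as cut-rank, and twin classes is familiar; see \cite{NO}.

\begin{lemma}\label{lem few}
Under \eqref{eq standing}, $G$ has a twin partition with $N=n^{o(1)}$.
\end{lemma}

\begin{proof}
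Choose disjoint vertex sets $X,Y$ of the same size $r$, with $r$ as large as possible, such that $A[X,Y]$ is invertible modulo $2$. For each $X'\subseteq X$ choose $Y'\subseteq Y$ of the same size with $A[X',Y']$ invertible modulo $2$.

Let $U$ be any vertex set disjoint from $X'\cup Y'$. Dividing the rows of $M[X'\cup U,Y'\cup U]$ indexed by $X'$ by $2$ gives an integer matrix. Modulo $2$ it is block triangular, with diagonal blocks $A[X',Y']$ and $I$. So this minor of $M$ has absolute value at least $2^{|X'|}$. Different pairs $(X',U)$ give different minors, and the Cauchy--Binet formula yields
\[ \det(I+\xi M^2)\geq\sum_{i=0}^r\binom ri(4\xi)^i(1+\xi)^{n-2i}=(1+\xi)^{n-2r}(1+\omega^2\xi)^r(1+\omega^{-2}\xi)^r, \]
where $\omega=1+\sqrt2$. By \eqref{eq compare}, the singular values of $M$ satisfy
\[ \sum_i\sigma_i(M)^p\geq n+r(\omega^p+\omega^{-p}-2)\geq n+r(p\log\omega)^2. \]
On the other hand $\sigma_1(M)\leq2n$, and $\sigma_{i+1}(M)\leq\sigma_i$ because $M+S$ has rank one. So the left side is at most $n+O(1)$, and $r=O(\log^2n)$.

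Let $R=X\cup Y$. For distinct $a,b\notin R$, the maximality of $r$ gives
\[ A_{ab}=A[\{a\},Y]\,A[X,Y]^{-1}A[X,\{b\}]\quad\text{over }\mathbb F_2. \]
Grouping the vertices outside $R$ by their neighborhoods in $R$, and making each vertex of $R$ a class, therefore gives a twin partition.

It remains to count these neighborhoods. Suppose they shatter a set of $h\geq1$ vertices of $R$. Then $S$ has a $2^h\times h$ submatrix whose rows are all the sign vectors, so $\sigma_h\geq2^{h/2}$. By \eqref{eq budget}, $h^3p^2=O(1)$, and hence $h=O(\log^{2/3}n)$. By the Sauer--Shelah lemma \cite{Sauer}, the number of neighborhoods is at most $(2r+1)^{O(\log^{2/3}n)}=n^{o(1)}$.
\end{proof}

Let $C_0$ be a largest class. Complement $G$ if necessary so that $C_0$ is independent, and switch on the set of its neighbors. The partition remains a twin partition, and $C_0$ becomes isolated. Classes with equal rows in $B$ can be merged. We may thus assume from now on that the partition is normalized, with
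\[ N=n^{o(1)},\qquad n_0\gtrsim n,\qquad \sigma_1^p=y^6+o(1). \]
Let $W$ be the complement of $C_0$, so that $M$ is the direct sum of an identity matrix and $M[W]$.

Suppose that $u$ is a unit vector supported on $W$, with $Mu=\lambda u$ and $s=\one^Tu$. The vector $\hat u=u-(s/n_0)\one_{C_0}$ is orthogonal to $\one$, so $S\hat u=-M\hat u$. Hence
\begin{equation}\label{eq hat}
1\leq\|\hat u\|\lesssim1,\qquad\|S\hat u\|\leq|\lambda|+|s|/\sqrt{n_0}.
\end{equation}

\begin{lemma}\label{lem det}
Under \eqref{eq standing}, there is $\epsilon>0$ such that $|\det S|\leq n^{1-\epsilon}$ for large $n$.
\end{lemma}

\begin{proof}
Otherwise we may pass to a subsequence with $|\det S|\gtrsim n$. Then \eqref{eq E2} and \eqref{eq standing} give $\sum_{i=2}^n\phi(\theta_i)=o(1)$, so $\sigma_2\lesssim1$ and $\sigma_n\gtrsim1$. Lemma \ref{lem large} with $r=1$ shows that $|W|\lesssim1$. By \eqref{eq hat}, every eigenvalue of $M[W]$ has absolute value at least $\sigma_n-\sqrt{|W|/n_0}\gtrsim1$. Thus $|\one_W^TM^{-1}\one_W|\lesssim1$, and
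\[ |\det S|\geq|\rho|\geq n-n^{o(1)},\qquad \sigma_1\geq n_0-1\geq n-n^{o(1)}. \]
Since $G$ is nontrivial it has an edge. Now \eqref{eq E2} and \eqref{eq gain} give
\[ \E_p(G)-\E_p(K_n)\geq0.32p^2-n^{-1+o(1)}>0, \]
which contradicts \eqref{eq standing}.
\end{proof}

The following proposition describes the cost of a small determinant, and is the main step of the proof.

\begin{proposition}\label{prop structure}
Under \eqref{eq standing}, after passing to a subsequence, there is $k=k(n)\in[1,n]$ such that
\begin{equation}\label{eq k}
\Delta\gtrsim n^2/k,\qquad\sigma_2\gtrsim k,\qquad\sigma_2\sigma_3\sigma_4\gtrsim k^2,
\end{equation}
and one of the following holds:
\begin{enumerate}
\item[(a)] $\Delta\gtrsim n^{5/3}$;
\item[(b)] $k\geq n^{2/3}$;
\item[(c)] $k\geq n^{1/3}$, and for some $j=j(n)\in[1,n^{1/3}]$ we have
\[ \sigma_2\cdots\sigma_6\gtrsim k^2j,\qquad\sigma_{n-1}\lesssim j^{1/2}n^{-1/6}. \]
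\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: a negative eigenvalue of $M$.} Expand $\one_W$ in an orthonormal basis of eigenvectors of $M$ for the $(N-1)$-dimensional space of vectors that are supported on $W$ and constant on classes. By Lemma \ref{lem det} and \eqref{eq adj}, $|\rho|\leq n^{1-\epsilon}$, and so
\[ \one_W^TM^{-1}\one_W=1-\rho-n_0\leq-n_0/2. \]
Hence some basis vector $u$ has eigenvalue $\lambda<0$ and coordinate sum $s$ with
\[ s^2/|\lambda|\geq n_0/(2N)\gtrsim n. \]
We may take $s>0$. Note that $|\lambda|\lesssim s^2/n\leq1$. By \eqref{eq adj},
\begin{equation}\label{eq Delta s}
\Delta\geq|u^T(\adj S)u|\geq\frac1{|\lambda|}\Big(\frac{s^2}{|\lambda|}-|\rho|\Big)\gtrsim\frac{n}{|\lambda|}\gtrsim\frac{n^2}{s^2}.
\end{equation}
If $s\lesssim1$, then $k=1$ satisfies \eqref{eq k} and (a). So we may assume that $s\geq n^{\zeta}$ for a fixed $\zeta>0$.

\emph{Step 2: a relation among large classes.} Let $L=\{i\neq0:n_i\geq s\}$. If $L$ indexes $r$ independent rows of $B$ for a fixed $r$, then Lemma \ref{lem large} and convexity give
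\[ \sum_{i=2}^{2r+1}\phi(\theta_i)\geq2r\,\phi(3\eta\zeta)-o(1). \]
By \eqref{eq budget}, the rows indexed by $L$ have bounded rank. A space of dimension $r$ contains at most $2^r$ zero-one vectors, so $|L|=O(1)$. Let $B_L$ consist of the columns of $B$ indexed by $L$. After relabeling and passing to a subsequence, neither $L$ nor the set of distinct rows of $B_L$ depends on $n$. In particular $\ker B_L$ is a fixed subspace of $\R^L$.

Let $m=\Pi^Tu$ be the vector of class sums of $u$. By \eqref{eq twin}, the equation $Mu=\lambda u$ reads
\begin{equation}\label{eq eigen}
2(Bm)_i=(\lambda-d_i)\,m_i/n_i\qquad\text{for all }i.
\end{equation}
The right side has absolute value at most $|\lambda|+1=o(s)$. Also $m_0=0$, and $\sum_{i\notin L}|m_i|\leq\sqrt{Ns}=o(s)$ by Cauchy--Schwarz. It follows that $\|B_Lm_L\|_\infty=o(s)$ and $\sum_{i\in L}m_i=(1+o(1))s$. Consequently there is $m'\in\ker B_L$ with $\|m_L-m'\|=o(s)$ and $\|m'\|_1\geq s/2$.

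A nonzero vector of a subspace is called \emph{elementary} if its support is minimal. Up to scaling there are finitely many such vectors. By \cite{Rock}, $m'$ is a sum of at most $|L|$ elementary vectors $e$ of $\ker B_L$, each with $e_im'_i>0$ on its support. Take a summand $e$ of largest norm, and let $\Gamma$ be its support. For $i\in\Gamma$ we have $|m'_i|\geq|e_i|\geq2c_0s$, where $c_0>0$ is a constant. Thus, for large $n$,
\begin{equation}\label{eq circuit}
e_im_i>0\quad\text{and}\quad|m_i|\geq c_0s\qquad(i\in\Gamma).
\end{equation}
Extend $e$ by zero, so that $e^TB=0$. Pairing \eqref{eq eigen} with $e$ gives
\[ \sum_{i\in\Gamma}(\lambda-d_i)\frac{e_im_i}{n_i}=0. \]
Since $\lambda<0$, this is impossible if $d_i=1$ for all $i\in\Gamma$. So $\Gamma$ includes a clique class. The rows of $B$ indexed by $\Gamma$ form a minimal dependent set, and therefore $|\Gamma|\geq3$.

Put $k=\min_{i\in\Gamma}n_i$. As $m_i^2\leq n_i$, \eqref{eq circuit} gives $k\gtrsim s^2$. Now \eqref{eq k} follows from \eqref{eq Delta s} and from Lemma \ref{lem large} with $r=1$ and $r=2$.

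We may assume that neither (a) nor (b) holds along any subsequence. By \eqref{eq Delta s} and \eqref{eq k}, for large $n$ we then have
\begin{equation}\label{eq range}
s^2\geq n^{1/3},\qquad n^{1/3}\leq k\leq n^{2/3}\leq n_0.
\end{equation}
If $|\Gamma|\geq4$, Lemma \ref{lem large} with $r=3$ gives $\sigma_2\cdots\sigma_6\gtrsim k^3$. Since $\sigma_{n-1}\leq1$, (c) holds with $j=n^{1/3}$.

So suppose that $\Gamma=\{1,2,3\}$, labeled so that $n_3=k$. Let $T$ be the set of vertices outside $C_0\cup\dots\cup C_3$, and let $j=\min(n^{1/3},\max(1,|T|))$. Rows $0,1,2,3$ of $B$ are four zero-one vectors in a space of dimension two, so no other row lies in that space. Apply Lemma \ref{lem large} to a clique class of $\Gamma$, another class of $\Gamma$, and the largest class in $T$. This gives $\sigma_2\cdots\sigma_6\gtrsim k^2j$, which also follows from \eqref{eq k} if $T$ is empty. If $j=n^{1/3}$ we again have (c). It remains to bound $\sigma_{n-1}$ when $|T|\leq j\leq k$.

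\emph{Step 3: a nearly singular integer matrix.} Let $P=\{0,1,2\}$. Define a symmetric matrix $Z$, indexed by the disjoint union of $P$ and $T$, as follows. Put $Z[P]=\Sigma[P]$ and $Z[T]=S[T]$. For $i\in P$ and $a\in T$, let $Z_{ia}$ be the common value of $S_{ba}$ for $b\in C_i$. Let $E$ be the diagonal matrix with entries $d_i/n_i$ on $P$ and $0$ on $T$. It has rank $3$ and norm at most $1/k$.

Let $S'$ be obtained from $S$ by deleting the rows and columns of $C_3$. Splitting off the vectors with sum zero on $C_0$, $C_1$ or $C_2$ shows that $|\det S'|=n_0n_1n_2|\det(Z-E)|$. Next put $x=\one_{C_3}/\sqrt{n_3}$. The number $x^T(\adj S)x$ is the determinant of the compression of $S$ to $x^\perp$. That compression is the direct sum of $S'$ and $-d_3$ times an identity matrix. Hence
\[ \Delta\geq|\det S'|\geq n_0k^2\,|\det(Z-E)|. \]
Suppose that all singular values of $Z$ are at least $2/k$. Then $\det Z$ is a nonzero integer. Also $Z^{-1}E$ has rank $3$ and norm at most $1/2$, so $|\det(I-Z^{-1}E)|\geq1/8$. This gives $\Delta\gtrsim nk^2\geq n^{5/3}$, which we have excluded. So for large $n$ there is a unit vector $z$ with $\|Zz\|<2/k$.

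\emph{Step 4: a second small eigenvalue.} Rows $0,1,2$ of $\Sigma=J-2B$ are independent, and row $3$ is a linear combination of them. The same holds for columns, so rows $0,1,2$ remain independent when column $3$ is deleted. The rows of $Z$ indexed by $P$ are therefore independent. Choose a set $P'$ of three columns such that $Z[P,P']$ is invertible. This is a $3\times3$ sign matrix, so its inverse has norm $O(1)$. By changing the coordinates of $z$ in $P'$ by $O(1/k)$, we can arrange that
\[ (Zz)_P=0,\qquad\|Zz\|_\infty=O(1/k),\qquad\|z\|=1+o(1). \]
The equation $Z[P',P]z_P=(Zz)_{P'}-Z[P',T]z_T$ shows that $\|z_P\|=O(1/k+\sqrt j\,\|z_T\|)$. It follows that $\|z_T\|\gtrsim j^{-1/2}$.

Define $w\in\R^n$ to equal $z_i/n_i$ on $C_i$ for $i\in P$, zero on $C_3$, and $z_T$ on $T$. The vector $\Sigma\Pi^Tw$ vanishes in coordinates $0,1,2$, and hence also in coordinate $3$. By \eqref{eq twin}, $Sw$ equals $-d_iz_i/n_i$ on $C_i$ for $i\in P$, zero on $C_3$, and $(Zz)_T$ on $T$. So $\|Sw\|^2=O(1/k+j/k^2)=O(1/k)$. After rescaling $w$ to be a unit vector,
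\[ \|Sw\|\lesssim\sqrt{j/k}. \]
We also have $\|S\hat u\|\lesssim s/\sqrt n$, by \eqref{eq hat} and the bound $|\lambda|\lesssim s^2/n\leq s/\sqrt n$.

The vector $w$ vanishes on $C_3$, whereas the restriction of $\hat u$ to $C_3$ has norm $|m_3|/\sqrt k\geq c_0s/\sqrt k$. So $\hat u$ and $w$ span a plane. If $a\hat u+bw$ is a unit vector, then $|a|\lesssim\sqrt k/s$, and also $|b|\leq1+|a|\,\|\hat u\|\lesssim\sqrt k/s$. The minimax principle and \eqref{eq range} now give
\[ \sigma_{n-1}\lesssim\frac{\sqrt k}{s}\Big(\frac s{\sqrt n}+\sqrt{\frac jk}\Big)=\sqrt{\frac kn}+\frac{\sqrt j}{s}\leq2j^{1/2}n^{-1/6}, \]
which proves (c).
\end{proof}

\begin{proposition}\label{prop lower}
For each $\chi\in\{0,1\}$ there is $\delta>0$ with the following property. Suppose that \eqref{eq standing} holds with $|y-y_\chi|<\delta$, and that $n\not\equiv1\pmod4$ if $\chi=1$. Then
\[ \E_p(G)-\E_p(K_n)\geq q_\chi(y)-o(1). \]
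\end{proposition}

\begin{proof}
Let $\psi(\beta)=\beta-1+\chi e^{-6\eta-\beta}$, which is increasing for $\beta\geq0$. Define
\[ g(\kappa)=\phi(\kappa)+2\phi(\kappa/2)+\psi(6\eta-\kappa)=e^\kappa+2e^{\kappa/2}-4+6\eta-3\kappa+\chi e^{\kappa-12\eta}. \]
The function $g''$ is positive and increasing. Writing $q=q_\chi(y)$, we have
\[ g(2\eta)=q,\qquad g'(2\eta)=q+1-y,\qquad g''(2\eta)=q+4-\tfrac32y. \]
At $y=y_\chi$ we have $q=0$ and $1<y<5/4$, so $\eta>2(y-1)/(y+1)>\frac89(y-1)$. By continuity we can choose $\delta$ so that $|y-y_\chi|<\delta$ implies
\[ 0<\eta<\tfrac14,\qquad-\tfrac98\eta<g'(2\eta)<0,\qquad g''(2\eta)>\tfrac{17}8. \]
Then $g(\kappa)\geq q$ for $\kappa\leq2\eta$, and for $h\geq0$ we have
\begin{equation}\label{eq taylor}
g(2\eta+h)\geq q-\tfrac98\eta h+\tfrac{17}{16}h^2\geq q-\tfrac{81}{272}\eta^2.
\end{equation}

Let $\Lambda$ be the limit inferior of $\E_p(G)-\E_p(K_n)$. Pass to a subsequence on which it is a limit, and apply Proposition \ref{prop structure}. Passing to a further subsequence, we may assume that $p\log k\to\kappa$, that $p\log(\Delta/n)\to\beta$, and that $\theta_2,\dots,\theta_6$ converge. The limits of these $\theta_i$ are nonnegative and nonincreasing in $i$.

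By \eqref{eq k}, $\beta\geq6\eta-\kappa\geq0$. Moreover the limits of $\theta_2$ and $\theta_2+\theta_3+\theta_4$ are at least $\kappa$ and $2\kappa$. Since $\theta_3\geq\theta_4$, the limit of $\theta_2+\theta_3$ is at least $3\kappa/2$. So the limit of $(\theta_2,\theta_3,\theta_4)$ weakly majorizes $(\kappa,\kappa/2,\kappa/2)$. If $\chi=1$ then $|\det S|\geq1$, so in both cases $\sigma_n\geq\chi/\Delta$. As $\phi$ is convex and increasing on $[0,\infty)$, \eqref{eq E1} gives
\begin{equation}\label{eq Lambda}
\Lambda\geq\phi(\kappa)+2\phi(\kappa/2)+\psi(\beta)\geq g(\kappa).
\end{equation}
This finishes the proof if $\kappa\leq2\eta$, so assume that $\kappa>2\eta$.

In case (a) we have $\beta\geq4\eta$, and \eqref{eq Lambda} gives $\Lambda\geq\phi(2\eta)+2\phi(\eta)+\psi(4\eta)=q$.

In case (b) we have $\kappa-2\eta\geq2\eta$, and the first inequality in \eqref{eq taylor} gives $g(\kappa)\geq q$.

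In case (c) we may assume that $\frac p2\log j\to\iota\in[0,\eta]$. The limit of $(\theta_2,\dots,\theta_6)$ then weakly majorizes $(\kappa,\kappa/2,\kappa/2,\iota,\iota)$, by the same reasoning as before. Also $\theta_{n-1}\leq\iota-\eta+o(1)$. Keeping the terms $i=5,6,n-1$ in \eqref{eq E1} improves \eqref{eq Lambda} to
\[ \Lambda\geq g(\kappa)+2\phi(\iota)+\phi(\iota-\eta). \]
For $0\leq x\leq1/4$ we have $\phi(-x)\geq x^2/2-x^3/6\geq\frac{11}{24}x^2$. Therefore
\[ 2\phi(\iota)+\phi(\iota-\eta)\geq\iota^2+\tfrac{11}{24}(\eta-\iota)^2\geq\tfrac{11}{35}\eta^2. \]
Since $\frac{11}{35}>\frac{81}{272}$, \eqref{eq taylor} shows that $\Lambda\geq q$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm threshold} and \ref{thm below}]
Fix a residue class modulo $4$ and the corresponding $\chi$, and take $\delta$ from Proposition \ref{prop lower}. Let $y_\chi<y<y_\chi+\delta$. If $n^{p_n}>y^6$ for infinitely many $n$ in the class, then there are nontrivial graphs of these orders satisfying \eqref{eq standing}. This contradicts Proposition \ref{prop lower}, because $q_\chi(y)>0$. So the limit superior of $n^{p_n}$ over the class is at most $y_\chi^6$.

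Next let $1<y<y_\chi$. Take $n=\nu(\ell)+i$, where $i\in\{0,1,2,3\}$ is chosen to put $n$ in the class. Then $i=0$ exactly when $\chi=0$, so $|n-\nu(\ell)|^p\to\chi$. Proposition \ref{prop example} gives graphs with
\[ \E_p(G)-\E_p(K_n)\to q_\chi(y)<0. \]
Hence the limit superior equals $y_\chi^6$. These graphs also give the upper bound in Theorem \ref{thm below}. The lower bound follows from Proposition \ref{prop lower}, applied to the minimizers at those orders where they are nontrivial.

Finally, every large $n$ is within $O(n^{5/6})$ of some $\nu(\ell)$. For every fixed $y>1$, Proposition \ref{prop example} therefore gives graphs of all large orders with
\[ \E_p(G)-\E_p(K_n)\leq y^2+2y-4+y^{-5}+o(1). \]
At $y=1.07$ the right side is eventually negative, and $1.07^6>3/2$.
\end{proof}

Our extremal examples occur at a sparse set of orders, and we have not determined the limit inferior of $n^{p_n}$. Nor have we found the minimum of $\E_p$ when $p$ is far below the threshold. It would also be interesting to know whether the pentagon gives the largest of all the critical exponents.

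\end{document}
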